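# Beyond the Entropy Bound: Exact Phase Limits for Few-Input and Randomly Coupled Photonic Circuits

Claude

*Autonomous unpublished manuscript*

**Entropy bounds on the phase shift of a programmable photonic circuit are known to be tight only when the transmission is very small. We ask what the exact limit is at finite transmission. We allow passive feed-forward circuits with any number of auxiliary modes and lossless phase shifters, and measure cost by the sum $\Sigma$ of the rms phases. For Haar-random maps from $r=o(N^{1/3}/\log N)$ inputs to $N$ outputs with fixed amplitude transmission $\eta$, the optimum is $(1+o(1))\,r\sqrt{8N}\arcsin\eta$. Entropy counting gives $\eta$ in place of $\arcsin\eta$. For one input, full transmission and large $N$, the 3-MZI chain lies 27% above the optimum, and a two-pass circuit lies 5.5% above it. For $N\times N$ Haar unitaries, every circuit needs $\Sigma\ge(1.20-o(1))N^{3/2}$. If $n\ge N^2$ shifters are separated by independent Haar-random couplers, then with high probability $n$ times their rms phase must be at least $(\pi/\sqrt3-o(1))N^{3/2}$. This is 41% above the entropy bound, and is attained with fidelity tending to one when $n/N^2\to\infty$.**

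---

A programmable interferometer [1, 2] pays for each radian of phase shift in length, voltage or loss. Hamerly, Basani, Sludds, Vadlamani and Englund [3] showed that information theory limits how far this cost can be reduced. Their argument compares the entropy of the phases with that of the target matrix. For Haar-random $N\times N$ unitaries and $N^2$ shifters, it gives an rms phase $\langle\psi\rangle_2\ge1.28/\sqrt N$. Meshes of three-splitter crossings (3-MZIs) [4] come within a factor of a few of this value at practical sizes. For Gaussian targets, a 3-MZI crossbar meets the corresponding bound, but only as the transmission tends to zero. The argument assumes as many shifters as matrix parameters, and Ref. [3] leaves overcomplete circuits open.

Other work has reduced the phase by operating near a reference matrix [5], by optimizing Euler angles within a crossing [6], and by coupling many modes at once in a waveguide [7]. Bounds relating tuning to absorption are also known [8]. To our knowledge, none of these results identifies the optimum over all circuits at finite transmission. In particular, it has been unclear whether the remaining gap reflects imperfect meshes or an unreachable bound.

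In this paper we settle that question in two regimes, and find in both that the entropy bound is unreachable. First, we replace entropy by Gaussian width, which gives a bound for any number of shifters and any target distribution (Sec. 1). Second, for Haar-random targets with $r=o(N^{1/3}/\log N)$ inputs, we find the exact asymptotic optimum over all passive feed-forward circuits, and construct circuits that reach it (Sec. 2). Finally, we find the exact constant for square unitaries when the fixed couplers are Haar-random (Sec. 3). For specially designed square circuits we only bracket the constant, between 1.20 and 1.82.

Both exact limits are set by the *distance* the circuit must move the optical field, whereas entropy measures the *volume* of the target set. Distance plays a similar role in the geometric approach to quantum circuits [9]. The arcsine in our limit is also familiar from the optimality of Grover search [10, 11]. Those proofs concern a prescribed oracle. Here the designer may encode the target in the phases in any way, so a different argument is needed.

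## 1 Gaussian-Width Phase Bound

Sec. 1.1 fixes the circuit model and the cost. Sec. 1.2 proves two inequalities for a single phase shifter and combines them into a bound for the whole circuit.

### 1.1 Definitions

*1. Circuit Model.* As in Ref. [3], a circuit is a product $U_nD(\psi_n)\cdots U_1D(\psi_1)U_0$, where the $U_t$ are fixed unitaries and $D(\psi)$ shifts the phase of one mode. We allow any number $W$ of modes, with $r$ used as inputs and $N$ as outputs. Auxiliary modes account for dark ports and fixed loss. Feedback, gain and phase-dependent loss are excluded.

Moving the fixed unitaries to the output gives

$$X_t=e^{i\psi_tP_t}X_{t-1},\qquad P_t=v_tv_t^\dagger,\qquad M=A^\dagger X_n. \tag{1}$$

Here the $v_t$ are fixed unit vectors, $X_0\in\mathbb C^{W\times r}$ and $A\in\mathbb C^{W\times N}$ are fixed isometries, and $M$ is the realized matrix. Every $X_t$ is an isometry.

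We write $\langle B,C\rangle=\operatorname{Re}\operatorname{tr}B^\dagger C$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a random quantity, $\|x\|_{L_p}=(\mathbb E\|x\|^p)^{1/p}$.

*2. Phase Budget.* A programming rule assigns phases to each value of a random target $T$. Its budget is

$$\Sigma=\sum_{t=1}^n\bar\psi_t,\qquad \bar\psi_t=\|\psi_t\|_{L_2}. \tag{2}$$

The moment used in Ref. [3] is $\langle\psi\rangle_2=(n^{-1}\sum_t\bar\psi_t^2)^{1/2}$. Since $n\langle\psi\rangle_2\ge\Sigma$, every lower bound on $\Sigma$ also bounds that moment. Cutting a shifter into segments in series leaves $\Sigma$ unchanged, and can bring $n\langle\psi\rangle_2$ arbitrarily close to it. A push-pull pair with phases $\pm\psi/2$ costs as much as one shifter with phase $\psi$.

*3. Targets.* A circuit *realizes* $T$ if $M=T$. A sequence of circuits *approximates* $T$ if $\mathbb E\|M-T\|^2=o(r)$ as $N\to\infty$. A complex Gaussian matrix is *standard* if the real and imaginary parts of its entries are independent $\mathcal N(0,1)$ variables. The *Gaussian width* of a random matrix is

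$$w(M)=\sup\mathbb E\langle G,M\rangle, \tag{3}$$

where the supremum runs over all joint distributions of $M$ and a standard Gaussian $G$.

### 1.2 Deriving the Bound

**Theorem 1.** *Every circuit of the form (1), under every programming rule, has $\Sigma\ge w(M)$. In particular, circuits that approximate a Haar-random $N\times N$ unitary have*

$$\Sigma\ge\Bigl(\frac{8\sqrt2}{3\pi}-o(1)\Bigr)N^{3/2}\approx1.20\,N^{3/2}. \tag{4}$$

The first step shows that, on average, a finite phase shift achieves no more than linear response predicts. This is a version of the comparison between the Wasserstein distance and the $\dot H^{-1}$ norm [12], applied along a one-dimensional flow.

**Lemma 1.** *Let the flow $\tau_u$ preserve the law of $\omega$. Suppose that $\varphi(\tau_u\omega)-\varphi(\omega)=\int_0^u\dot\varphi(\tau_{u'}\omega)\,du'$ almost surely, with $\dot\varphi\in L_2$. Then any real $\psi\in L_2$, however it is correlated with $\omega$, satisfies*

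$$\mathbb E[\varphi(\tau_\psi\omega)-\varphi(\omega)]\le\|\dot\varphi\|_{L_2}\|\psi\|_{L_2}. \tag{5}$$

*Proof.* Let $p_u(\omega)=\Pr(\psi>u\mid\omega)$ and $h_+(\omega)=\int_0^\infty p_u(\tau_{-u}\omega)\,du$. Define $h_-$ in the same way from $-\psi$ and the reversed flow. By invariance and Fubini's theorem, the left side of (5) equals $\mathbb E[\dot\varphi\,(h_+-h_-)]$.

Any function $0\le p\le1$ satisfies $(\int_0^\infty p)^2\le\int_0^\infty2u\,p(u)\,du$. Hence

$$\mathbb Eh_+^2+\mathbb Eh_-^2\le\int_0^\infty2u\Pr(|\psi|>u)\,du=\mathbb E\psi^2.$$

Since $(h_+-h_-)^2\le h_+^2+h_-^2$, Cauchy–Schwarz gives (5). ∎

We will apply this to Lipschitz functions and smooth flows, for which the hypothesis on $\varphi$ holds. Taking $\psi$ to be a maximizer gives, for every $\lambda>0$,

$$\mathbb E\max_\psi\Bigl[\varphi(\tau_\psi\omega)-\frac{\psi^2}{2\lambda}\Bigr]\le\mathbb E\varphi+\frac\lambda2\,\mathbb E\dot\varphi^2. \tag{6}$$

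The second step bounds the linear response. A direct estimate would lose a factor of order $\sqrt r$, the length of a row of $G$. Convexity removes this factor.

**Lemma 2.** *Let $g$ be standard Gaussian in $\mathbb R^d$, let $J$ be antisymmetric, and let $\varphi$ be convex and Lipschitz. Then*

$$\mathbb E\langle Jg,\nabla\varphi(g)\rangle^2\le\mathbb E\|J\nabla\varphi(g)\|^2. \tag{7}$$

*Proof.* By mollification and dominated convergence, we may assume that $\varphi$ is smooth with bounded derivatives. For a vector field $u$ with Jacobian $u'$, Gaussian integration by parts gives the standard identity [13]

$$\mathbb E(\langle g,u\rangle-\operatorname{div}u)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}(u'u').$$

Take $u=J\nabla\varphi$, so that $u'=JS$ with $S=\nabla^2\varphi\succeq0$. Then $\operatorname{div}u=\operatorname{tr}JS=0$. The matrix $S^{1/2}JS^{1/2}$ is antisymmetric, so $\operatorname{tr}(JSJS)=-\|S^{1/2}JS^{1/2}\|^2\le0$. ∎

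*Proof of Theorem 1.* We use a Hopf–Lax recursion, a common tool for transport inequalities [14]. For $\lambda_t>0$ and $G\in\mathbb C^{W\times r}$, define

$$\varphi_t(G)=\max_{\psi_1,\dots,\psi_t}\Bigl[\langle G,X_t\rangle-\sum_{j\le t}\frac{\psi_j^2}{2\lambda_j}\Bigr]
=\max_\psi\Bigl[\varphi_{t-1}(e^{-i\psi P_t}G)-\frac{\psi^2}{2\lambda_t}\Bigr].$$

Each $\varphi_t$ is convex and Lipschitz. Wherever it is differentiable, its gradient is the maximizing $X_t$, which is an isometry.

The flow $G\mapsto e^{-i\psi P_t}G$ preserves the standard Gaussian law, and its generator $J=-iP_t$ is antisymmetric for $\langle\cdot,\cdot\rangle$. Lemma 2 therefore gives $\mathbb E\dot\varphi_{t-1}^2\le\mathbb E\|P_t\nabla\varphi_{t-1}\|^2\le1$. Starting from $\mathbb E\varphi_0=0$, Eq. (6) yields $\mathbb E\varphi_n\le\sum_t\lambda_t/2$. For any joint law of $G$ and the phases, it follows that

$$\mathbb E\langle G,X_n\rangle\le\sum_t\Bigl(\frac{\lambda_t}2+\frac{\bar\psi_t^2}{2\lambda_t}\Bigr).$$

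Letting $\lambda_t\to\bar\psi_t$ turns the right side into $\Sigma$. A Gaussian on the $N$ outputs extends to all $W$ modes by adding independent rows, which contribute zero on average. Thus $w(M)\le\Sigma$.

For the second claim, the polar factor $T$ of a square standard Gaussian $G$ is Haar-distributed, and $\langle G,T\rangle=\|G\|_*$. By the quarter-circle law [15], $\mathbb E\|G\|_*=(8/3\pi+o(1))N\sqrt{2N}$. Replacing $T$ by $M$ changes $\mathbb E\langle G,T\rangle$ by at most $\sqrt2N\|M-T\|_{L_2}=o(N^{3/2})$. ∎

The entropy bound of Ref. [3] reads $n\langle\psi\rangle_2\ge1.28N^{3/2}$ at $n=N^2$. Eq. (4) shows that unlimited extra shifters and modes cannot undercut this value by more than 7%. Theorem 1 also applies to discrete targets, where differential entropy gives nothing. For example, $N^2$ independent equiprobable weights $\pm\sigma$ have width $\sqrt{2/\pi}\,\sigma N^2$.

## 2 The Exact Limit for Few Inputs

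We now consider circuits that send a few beams into many modes, such as beam formers and vector encoders. The target is $T=\eta Q$, where $Q$ is a Haar-random $N\times r$ isometry and $\eta$ is the amplitude transmission.

This ensemble is asymptotically the Gaussian one. If $Q$ is the polar factor of a standard Gaussian $G$, then

$$\mathbb E\bigl\|G/\sqrt{2N}-Q\bigr\|^2\le\mathbb E\bigl\|G^\dagger G/2N-I\bigr\|^2=r^2/N. \tag{8}$$

For $r=o(N)$, approximating $\eta Q$ is therefore the same as approximating $\sigma G$ with $\sigma=\eta/\sqrt{2N}$. The weak-scattering entropy bound of Ref. [3] charges $2\sigma$ per real parameter. With $2Nr$ parameters, this amounts to $r\sqrt{8N}\,\eta$.

**Theorem 2.** *Fix $0<\eta\le1$ and let $\theta=\arcsin\eta$.*

*(a) If $r=o(N^{1/3}/\log N)$, all circuits of the form (1) that approximate $\eta Q$ have*

$$\Sigma\ge(1-o(1))\,r\sqrt{8N}\,\theta. \tag{9}$$

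*(b) For all $N\ge r$, there are circuits that realize $\eta Q$ with $\Sigma$ arbitrarily close to $r\sqrt{8N}\,\theta$.*

*(c) For $r=1$ and fixed $K\ge1$, a circuit with $6KN$ shifters realizes $\eta Q$ with*

$$\Sigma=(1+o(1))\sqrt{8N}\cdot2K\tan(\theta/2K). \tag{10}$$

The idea behind (a) is that a shifter is effective only if it sees a bright field. Sec. 2.1 shows that all bright fields lie in a fixed small subspace and carry little information. To make progress, a shifter must overlap both this subspace and its complement, which limits its coupling to $1/2$. As light leaves the subspace, the remaining amplitude falls, and later shifters become less effective. Sec. 2.2 turns these observations into Eq. (9), and Sec. 2.3 gives the circuits.

### 2.1 Tracking the Bright Modes

**Lemma 3.** *Fix a circuit, a programming rule and $0<\epsilon\le1$. There are a non-random orthogonal projector $\Pi$ with $\Pi X_0=X_0$, and a finitely valued random variable $Y$ with Shannon entropy $H(Y)$, such that*

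$$\operatorname{rank}\Pi\le r+\frac{5\Sigma}\epsilon,\qquad H(Y)\le\frac{10r\Sigma}\epsilon\log\frac5\epsilon. \tag{11}$$

*Moreover, $B_t=\mathbb E[\Pi X_t\mid Y]$ satisfies, for every $t$ and every non-random unit vector $u$,*

$$\|u^\dagger(X_t-B_t)\|_{L_2}\le2\epsilon. \tag{12}$$

*Proof.* We use an energy argument of the kind behind weak regularity lemmas [16]. Moving through the circuit, we maintain an estimate $\hat X$ of the current field $X$, starting from $\hat X=X_0$, such that

$$\|u^\dagger(X-\hat X)\|_{L_2}\le\epsilon\quad\text{for all unit }u. \tag{13}$$

Fix an $\epsilon/2$-net of the unit ball of $\mathbb C^r$ with at most $(5/\epsilon)^{2r}$ points. To *read* a direction $u$ means to replace the row $u^\dagger\hat X$ by the net point nearest to $u^\dagger X$, leaving $(I-uu^\dagger)\hat X$ unchanged. Let $\mathcal E=\mathbb E\|X-\hat X\|^2$, which starts at zero.

Shifter $t$ changes only the row $v_t^\dagger X$, and changes it by at most $|\psi_t|$. There are two cases.

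- If $\bar\psi_t\le\epsilon$, then by (13) $\mathcal E$ rises by at most $2\epsilon\bar\psi_t+\bar\psi_t^2\le3\epsilon\bar\psi_t$.
- If $\bar\psi_t>\epsilon$, we read $v_t$. The net rise is at most $\epsilon^2/4\le3\epsilon\bar\psi_t$. This case occurs at most $\Sigma/\epsilon$ times.

In either case, we then read directions that violate (13) until none remains. Each such reading lowers $\mathcal E$ by at least $3\epsilon^2/4$. Since $\mathcal E\ge0$, there are at most $4\Sigma/\epsilon$ of them in the whole circuit.

The directions read depend on the law of the phases but not on their values. Let $\Pi$ project onto the span of these directions and the columns of $X_0$. Let $Y$ list all the net points obtained. There are at most $5\Sigma/\epsilon$ readings, which gives (11).

The estimate $\hat X_t$ after step $t$ is a function of $Y$ and satisfies $\Pi\hat X_t=\hat X_t$. Therefore

$$u^\dagger(X_t-B_t)=u^\dagger(X_t-\hat X_t)-\mathbb E\bigl[(\Pi u)^\dagger(X_t-\hat X_t)\mid Y\bigr].$$

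By (13), each term has $L_2$ norm at most $\epsilon$. ∎

### 2.2 Deriving the Limit

We prove Theorem 2(a). We may assume $\Sigma\le(\pi/2)r\sqrt{8N}$, since otherwise (9) already holds. Apply Lemma 3 with $\epsilon=N^{-1/6}$. The assumption on $r$ gives

$$\operatorname{rank}\Pi=o(N),\qquad H(Y)=o(rN),\qquad\epsilon\sqrt r=o(1). \tag{14}$$

*1. A Test Matrix.* Couple $G$ to the target as in (8). Then $\mathbb E\langle G,M\rangle=(\eta+o(1))r\sqrt{2N}$.

Talagrand's inequality [17] states that a law with relative entropy $h$ with respect to the standard Gaussian can be coupled to that Gaussian with mean squared distance at most $2h$. The law of $G$ given $Y=y$ has $h\le-\log\Pr(Y=y)$. After enlarging the probability space, we thus obtain a standard Gaussian $\tilde G$, independent of $Y$, with $\mathbb E\|G-\tilde G\|^2\le2H(Y)$.

Set $\Gamma=(I-\Pi)A\tilde G$. We have $\|M\|^2\le\|X_n\|^2=r$ and $\mathbb E\|\Pi A\tilde G\|^2\le2r\operatorname{rank}\Pi$. Cauchy–Schwarz and (14) give

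$$\mathbb E\langle\Gamma,X_n\rangle\ge\mathbb E\langle G,M\rangle-\sqrt{2rH(Y)}-r\sqrt{2\operatorname{rank}\Pi}=(\eta-o(1))\,r\sqrt{2N}. \tag{15}$$

*2. Power Conservation.* We measure progress by the $r\times r$ matrix

$$C_t=\mathbb E[\Gamma^\dagger X_t\mid Y]/\sqrt{2N},$$

which starts at $C_0=0$. For unit vectors $a,b\in\mathbb C^r$, we have $\mathbb E[\|\Gamma a\|^2\mid Y]\le2N$. Cauchy–Schwarz and Jensen's inequality then give

$$|a^\dagger C_tb|^2\le\mathbb E\bigl[\|(I-\Pi)X_tb\|^2\mid Y\bigr]\le1-\|B_tb\|^2.$$

Equivalently,

$$C_t^\dagger C_t+B_t^\dagger B_t\preceq I. \tag{16}$$

*3. The Rotation Angle.* Fix $0<\kappa<1$ and let $f(x)=\arcsin(\kappa x)$. Define $\Phi(C)=\sum_jf(s_j)$, where $s_j$ are the singular values of $C$. Write $C_t=O_t|C_t|$ with $O_t$ unitary, and set $D_t=O_tf'(|C_t|)$. We claim that

$$\Phi(C_t)-\Phi(C_{t-1})\le\langle D_t,C_t-C_{t-1}\rangle. \tag{17}$$

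To see this, let $d_j$ be the diagonal entries of $C_{t-1}$ in the singular bases of $C_t$, and let $s_j$ be the singular values of $C_t$. The $|d_j|$ are weakly majorized by the singular values of $C_{t-1}$. Since $f$ is convex and increasing,

$$\Phi(C_{t-1})\ge\sum_jf(|d_j|)\ge\sum_j\bigl[f(s_j)+f'(s_j)(\operatorname{Re}d_j-s_j)\bigr],$$

which is (17).

The choice of $f$ ensures that $f'(x)^2(1-x^2)\le1$ on $[0,1]$. Together with (16), this gives

$$\|B_tD_t^\dagger\|_{\rm op}\le1,\qquad\|D_t\|_{\rm op}\le(1-\kappa^2)^{-1/2}. \tag{18}$$

*4. Progress per Shifter.* By Eq. (1), $X_t-X_{t-1}=(1-e^{-i\psi_t})v_tv_t^\dagger X_t$. Define

$$g=\Gamma^\dagger v_t,\qquad z=v_t^\dagger B_tD_t^\dagger g,\qquad\xi=v_t^\dagger(X_t-B_t).$$

Since $D_t$ is a function of $Y$, averaging (17) gives

$$\sqrt{2N}\;\mathbb E[\Phi(C_t)-\Phi(C_{t-1})]\le\mathbb E\operatorname{Re}\bigl[(1-e^{-i\psi_t})(z+\xi D_t^\dagger g)\bigr]. \tag{19}$$

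The vector $g$ is independent of $Y$. It is a standard Gaussian in $\mathbb C^r$ scaled by $\|A^\dagger(I-\Pi)v_t\|$. Given $Y$, the scalar $z$ is therefore a circular complex Gaussian. Because $B_t=\Pi B_t$, Eq. (18) bounds the standard deviation of each of its quadratures by

$$\|\Pi v_t\|\,\|(I-\Pi)v_t\|\le\tfrac12.$$

Apply Lemma 1 conditionally on $Y$, with the flow $z\mapsto e^{-iu}z$ and $\varphi(z)=-\operatorname{Re}z$. Averaging over $Y$ gives

$$\mathbb E\operatorname{Re}\bigl[(1-e^{-i\psi_t})z\bigr]\le\tfrac12\bar\psi_t. \tag{20}$$

It remains to bound the term containing $\xi$. We have $\|\xi\|\le2$ and, by (12), $\|\xi\|_{L_2}\le2\epsilon$. Hence $\|\xi\|_{L_4}\le2\sqrt\epsilon$. Gaussian concentration gives $\|g\|\le\sqrt{2r}+\zeta$, where $\zeta\ge0$ and $\Pr(\zeta>x)\le e^{-x^2/2}$. By Hölder's inequality and (18),

$$\mathbb E\bigl|(1-e^{-i\psi_t})\,\xi D_t^\dagger g\bigr|\le\frac{\bar\psi_t}{\sqrt{1-\kappa^2}}\Bigl(2\epsilon\sqrt{2r}+O(\sqrt\epsilon)\Bigr)=o(1)\,\bar\psi_t, \tag{21}$$

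uniformly in $t$.

*5. Summation.* Adding (19)–(21) over $t$ gives

$$\mathbb E\Phi(C_n)\le(1+o(1))\,\Sigma/\sqrt{8N}.$$

On the other hand, (15) gives $\mathbb E\|C_n\|_*\ge\mathbb E\operatorname{Re}\operatorname{tr}C_n\ge(\eta-o(1))r$. By Jensen's inequality, $\mathbb E\Phi(C_n)\ge r\,(f(\eta)-o(1))$. Thus $\liminf\Sigma/(r\sqrt{8N})\ge\arcsin(\kappa\eta)$. Letting $\kappa\to1$ proves (9). ∎

### 2.3 Reaching the Limit with Multi-Pass Crossbars

A crossbar fills its outputs one after another, so the last outputs draw on a depleted bus and need large phases. The optimal circuit fills all outputs together, a little at a time.

To prove Theorem 2(b), take $r$ bus modes $e_k$ as inputs and $N$ further modes $o_j$ as outputs. Let

$$\Omega=\theta\begin{bmatrix}0&-Q^\dagger\\Q&0\end{bmatrix}=\sum_{j,k}\bigl(a_{jk}o_je_k^\dagger-\bar a_{jk}e_ko_j^\dagger\bigr),\qquad a_{jk}=\theta Q_{jk}. \tag{22}$$

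Since $Q^\dagger Q=I$, the input-to-output block of $e^\Omega$ is $Q\sin\theta=\eta Q$.

If $a_{jk}=x+iy$, the corresponding term of (22) is $i(xS_1+yS_2)$, where $S_1,S_2$ are two fixed Pauli operators on the span of $e_k$ and $o_j$. Each Pauli operator is a difference of two rank-one projectors. The term is therefore generated by two push-pull pairs, with phases $\pm x$ and $\pm y$. Each of these phases has rms value $\theta/\sqrt{2N}$.

Now cascade $K$ copies of this crossbar, with all phases divided by $K$. The budget is independent of $K$:

$$\Sigma=4Nr\cdot\frac\theta{\sqrt{2N}}=r\sqrt{8N}\,\theta.$$

At fixed $N$, the Lie product formula shows that the cascade equals $e^\Omega+O(1/K)$, uniformly in $Q$.

To remove the error, append $(N+r)^2$ shifters whose projectors form a basis of the Hermitian matrices. By the inverse function theorem, they realize the required correction with phases $O(1/K)$. Their budget vanishes as $K\to\infty$. ∎

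For one input, a few passes already capture most of the gain if each crossing is adjusted for the depletion of the bus. Appendix A carries this out and proves Theorem 2(c). Table 1 lists the lossless case. A single pass has the same leading cost as a 3-MZI chain, for which the variances $2/k$ computed in Ref. [3] give $\Sigma\sim2\sum_{k<N}\sqrt{2/k}\sim2\sqrt{8N}$.

| | $\Sigma/\sqrt{8N}$ | Ratio to exact limit |
|---|---|---|
| Entropy count | $1$ | $0.637$ |
| Exact limit | $\pi/2$ | $1$ |
| Three passes | $6\tan(\pi/12)$ | $1.023$ |
| Two passes | $4\tan(\pi/8)$ | $1.055$ |
| One pass, or 3-MZI chain | $2$ | $1.273$ |

*Table 1: Large-$N$ phase budget for sending one input to a Haar-random $N$-mode field without loss.*

## 3 Unitary Circuits with Random Couplers

For square unitaries every mode is bright, and the argument of Sec. 2 does not apply. We can still find the exact constant when the couplers are generic. Take $W=r=N$, and draw $U_0,\dots,U_n$ independently from the Haar measure. The vectors $v_t$ in Eq. (1) are then independent and uniform on the sphere.

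The programming rule may depend on all the couplers. For a Haar-random target, define its fidelity by $\mathcal F=\mathbb E_T|\operatorname{tr}T^\dagger M|/N$. We use the cost $n\langle\psi\rangle_2$ here. It counts idle shifters, so one cannot simply select a designed circuit from within a very long random one.

**Theorem 3.** *Consider circuits with independent Haar-random couplers and $n\ge N^2$ shifters.*

*(a) Let $\delta\ge0$, possibly depending on $N$. With probability at least $1-9/N$ over the couplers, every programming rule with $\mathcal F\ge1-\delta$ has*

$$n\langle\psi\rangle_2\ge\Bigl(\frac\pi{\sqrt3}-\pi\sqrt{\delta/2}-o(1)\Bigr)N^{3/2}. \tag{23}$$

*(b) There is an explicit rule with $n\langle\psi\rangle_2\le(\pi/\sqrt3)N\sqrt{N+1}$ whose infidelity $1-\mathcal F$, averaged over the couplers, is at most $\pi^2(N^2+N+1)/(6n)$.*

### 3.1 Distances and Moments

We absorb the fixed unitary $A$ into the target, which remains Haar-distributed and independent of the $v_t$. Taking $X_0=I$, we then have $M=e^{i\psi_nP_n}\cdots e^{i\psi_1P_1}$.

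Let $d(T,M)$ be the geodesic distance modulo a global phase. It is the least $\|H\|$ over Hermitian $H$ and real $\alpha$ with $T=e^{i\alpha}e^{iH}M$. If $T$ has eigenphases $\vartheta_j$, then

$$d(T,I)^2=\min_\alpha\sum_j\operatorname{dist}(\vartheta_j-\alpha,2\pi\mathbb Z)^2.$$

Averaging over $\alpha$ shows that $d(T,I)^2\le\pi^2N/3$ for every $T$. The empirical eigenphase distribution of a Haar unitary converges to the uniform law [18], and the summands are Lipschitz uniformly in $\alpha$. Hence

$$d_N:=\mathbb E\,d(T,I)=(\pi/\sqrt3-o(1))\sqrt N. \tag{24}$$

We also need the following standard moments, for a uniform unit vector $v$ and a traceless Hermitian $Z$:

$$\mathbb E\bigl[(v^\dagger Zv)\,vv^\dagger\bigr]=\frac Z{N(N+1)},\qquad\mathbb E(v^\dagger Zv)^2=\frac{\|Z\|^2}{N(N+1)}, \tag{25}$$

$$\mathbb E(v^\dagger Zv)^4=\frac{3\|Z\|^4+6\operatorname{tr}Z^4}{N(N+1)(N+2)(N+3)}\le\frac{9\|Z\|^4}{N^4}. \tag{26}$$

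### 3.2 Deriving the Limit

Let $R=d_N-\pi\sqrt{N\delta/2}$. We may assume $R>0$, since otherwise (23) is trivial. Put $L=(1+N^{-1/2})n/N^2$ and $\lambda=R/L$. Define

$$\varphi_0(T)=-d(T,I),\qquad\varphi_t(T)=\max_\psi\Bigl[\varphi_{t-1}(e^{-i\psi P_t}T)-\frac{\psi^2}{2\lambda}\Bigr].$$

Each $\varphi_t$ is 1-Lipschitz for $d$ and invariant under global phase. For almost every $T$, its derivative along $e^{iuH}T$ is therefore $\operatorname{tr}(Z_tH)$, where $Z_t(T)$ is traceless Hermitian and $\|Z_t\|\le1$. The flows preserve Haar measure, so (6) gives

$$\mathbb E_T\varphi_n\le-d_N+\frac\lambda2\sum_tb_t,\qquad b_t=\mathbb E_T(v_t^\dagger Z_{t-1}v_t)^2. \tag{27}$$

The function $Z_{t-1}$ depends only on $v_1,\dots,v_{t-1}$. Conditionally on these vectors, Eqs. (25) and (26) show that $b_t$ has mean at most $N^{-2}$ and second moment at most $9N^{-4}$. Chebyshev's inequality for the associated martingale gives $\sum_tb_t\le L$, except with probability at most $9N/n\le9/N$.

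Unwinding the recursion gives $\varphi_n(T)=\max_\psi[-d(T,M)-\sum_t\psi_t^2/2\lambda]$. When $\sum_tb_t\le L$, every programming rule therefore obeys

$$\mathbb E_Td(T,M)+\frac{n\langle\psi\rangle_2^2}{2\lambda}\ge d_N-\frac R2.$$

A minor arc is at most $\pi/2$ times its chord, so $d(T,M)\le\frac\pi2(2N-2|\operatorname{tr}T^\dagger M|)^{1/2}$. If $\mathcal F\ge1-\delta$, this gives $\mathbb E_Td(T,M)\le\pi\sqrt{N\delta/2}=d_N-R$. It follows that $n\langle\psi\rangle_2^2\ge\lambda R$, that is,

$$n\langle\psi\rangle_2\ge NR\,(1+N^{-1/2})^{-1/2}.$$

Together with (24), this proves Theorem 3(a). ∎

### 3.3 Reaching the Limit with a Linear Rule

Write $T=e^{i\alpha}e^{iH}$ with $\|H\|=d(T,I)$. Minimality makes $H$ traceless. We choose $H$ as a spectral function of $T$, so that its law is invariant under conjugation. Set

$$\psi_t=\frac{N(N+1)}n\,v_t^\dagger Hv_t. \tag{28}$$

Programming through the logarithm of the target appears in Ref. [7], and the error estimate below follows the analysis of randomized product formulas [19].

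By conjugation invariance, $\bar\psi_t$ does not depend on $v_t$. Eq. (25) then gives $\bar\psi_t^2=N(N+1)\,\mathbb E\|H\|^2/n^2$. Since $\|H\|^2\le\pi^2N/3$, the cost is as stated.

Now fix $T$ and average over the couplers. The factors $e^{i\psi_tP_t}$ are independent, and $\mathbb E[\psi_tP_t]=H/n$ by (25). The bound $|e^{ix}-1-ix|\le x^2/2$ gives

$$\bigl\|\mathbb Ee^{i\psi_tP_t}-e^{iH/n}\bigr\|_*\le\frac{\mathbb E\psi_t^2}2+\frac{\|H\|^2}{2n^2}=\frac{(N^2+N+1)\|H\|^2}{2n^2}.$$

Both matrices are contractions, so telescoping bounds $\|\mathbb EM-e^{iH}\|_*$ by $n$ times this quantity. Hence

$$1-\frac{\mathbb E|\operatorname{tr}T^\dagger M|}N\le\frac{\|\mathbb EM-e^{iH}\|_*}N\le\frac{\pi^2(N^2+N+1)}{6n},$$

which proves Theorem 3(b). ∎

A final screen of $N$ shifters fixes the global phase and adds at most $\pi N$ to $\Sigma$. Taking $n/N^2\to\infty$ therefore gives circuits that approximate a Haar unitary with $\Sigma\le(\pi/\sqrt3+o(1))N^{3/2}$. For comparison, the variances in Ref. [3] give $\Sigma\sim(8\sqrt2/3)N^{3/2}\approx3.77N^{3/2}$ for the 3-MZI mesh. The saving is slightly more than a factor of two, at the price of many more shifters and dense couplers.

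## 4 Conclusion

For Haar-random targets with $r=o(N^{1/3}/\log N)$ inputs, the phase limit of passive feed-forward photonics is asymptotically $r\sqrt{8N}\arcsin\eta$. Entropy counting captures the first term of the arcsine, which is consistent with its tightness for weak scattering. For one input at full transmission, the factor of two between the entropy count and the 3-MZI chain splits into two parts. A factor $\pi/2$ is unavoidable, and a factor $4/\pi$ can be removed by using several passes.

For Haar-random square unitaries, the optimal value of $\Sigma/N^{3/2}$ over all such circuits lies asymptotically between $8\sqrt2/3\pi$ and $\pi/\sqrt3$. The upper value is the exact limit of $n\langle\psi\rangle_2/N^{3/2}$ for highly redundant circuits with independent Haar-random couplers.

Three questions remain open. We do not know whether designed couplers can beat $\pi/\sqrt3$, or even the entropy value 1.28. We expect the arcsine law to hold for all $r=o(N)$, but Lemma 3 tracks too many directions to prove this. Finally, our sharp constants concern rms phase, and the corresponding $L_1$ and $L_\infty$ constants are not determined here.

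## Appendix

### A Phase Budget of $K$ Passes

We prove Theorem 2(c). Let $q$ be the Haar-random unit target vector and $e$ the bus mode. Each pass takes the field $\cos\alpha\,e+\sin\alpha\,q$ to $\cos\beta\,e+\sin\beta\,q$, where $\beta=\alpha+\theta/K$, by updating the outputs in order. Starting from $\alpha=0$, the $K$ passes produce $\eta q$ exactly.

Let $\pi_j=\sum_{l>j}|q_l|^2$. By power conservation, the bus amplitude $c_j\ge0$ after crossing $j$ obeys

$$c_j^2=\cos^2\beta+(\cos^2\alpha-\cos^2\beta)\,\pi_j.$$

Crossing $j$ must rotate $(c_{j-1},|q_j|\sin\alpha)$ into $(c_j,|q_j|\sin\beta)$. It is therefore $\exp(a\,o_je^\dagger-\bar a\,e\,o_j^\dagger)$, with $a=\rho_jq_j/|q_j|$ and

$$\tan\frac{\rho_j}2=\frac{(\sin\beta-\sin\alpha)\,|q_j|}{c_{j-1}+c_j}. \tag{29}$$

Write $a=x+iy$. Every element of $SU(2)$ has the form $e^{ix'S_1}e^{iy'S_2}e^{iz'S_3}$ with bounded angles, where $S_3$ is the third Pauli operator. Each crossing thus needs six shifters. By the inverse function theorem at the identity, we may choose $(x',y',z')=(x,y,0)+O(|a|^2)$, uniformly in $a$. The argument of $q_j$ is uniform and independent of all the moduli, so the crossing costs

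$$\sqrt8\,\|\rho_j\|_{L_2}+O\bigl(\|\rho_j\|_{L_4}^2\bigr). \tag{30}$$

Eq. (29) gives $\rho_j=O(|q_j|/\sqrt{\pi_{j-1}})$. The ratio $|q_j|/\sqrt{\pi_{j-1}}$ is the modulus of one coordinate of a uniform unit vector in $\mathbb C^{N-j+1}$. Therefore

$$\|\rho_j\|_{L_4}=O\bigl((N-j+1)^{-1/2}\bigr), \tag{31}$$

and the error terms in (30) sum to $O(\log N)$.

Let $j/N\to u<1$. Then $\pi_{j-1}$ and $\pi_j$ tend to $1-u$ in probability, and $N|q_j|^2$ tends in law to an exponential variable of mean one. Eq. (31) supplies uniform integrability, so

$$\sqrt N\,\|\rho_j\|_{L_2}\to\frac{\sin\beta-\sin\alpha}{\sqrt{(1-u)\cos^2\alpha+u\cos^2\beta}}.$$

Eq. (31) also dominates the left side by the integrable function $O((1-u)^{-1/2})$. Integrating over $u$ gives

$$\frac1{\sqrt N}\sum_j\|\rho_j\|_{L_2}\to\frac{2(\sin\beta-\sin\alpha)}{\cos\alpha+\cos\beta}=2\tan\frac\theta{2K}.$$

Substituting into (30) and summing over the $K$ passes gives Eq. (10). ∎

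## References

[1] M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani, "Experimental realization of any discrete unitary operator," *Phys. Rev. Lett.* 73, 58 (1994).

[2] W. R. Clements, P. C. Humphreys, B. J. Metcalf, W. S. Kolthammer, and I. A. Walmsley, "Optimal design for universal multiport interferometers," *Optica* 3, 1460 (2016).

[3] R. Hamerly, J. R. Basani, A. Sludds, S. K. Vadlamani, and D. Englund, "Towards the information-theoretic limit of programmable photonics," arXiv:2408.09673 (2024).

[4] R. Hamerly, S. Bandyopadhyay, and D. Englund, "Asymptotically fault-tolerant programmable photonics," *Nat. Commun.* 13, 6831 (2022).

[5] S. A. Fldzhyan, S. S. Straupe, and M. Yu. Saygin, "Perturbative photonic matrix-vector multiplication with reduced phase-shift range," arXiv:2606.02451 (2026).

[6] P. Martínez-Carrasco Romero *et al.*, "Energy-efficient programmable integrated photonics via optimized Euler rotations," arXiv:2605.19570 (2026).

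[7] T. Onodera, M. M. Stein, *et al.*, "Arbitrary control over multimode wave propagation for machine learning," arXiv:2402.17750.

[8] A. Nadarloo and M. Gholami Ahangaran, "The tuning budget of light," arXiv:2612.01536 (2026).

[9] M. A. Nielsen, M. R. Dowling, M. Gu, and A. C. Doherty, "Quantum computation as geometry," *Science* 311, 1133 (2006).

[10] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.* 26, 1510 (1997).

[11] C. Zalka, "Grover's quantum searching algorithm is optimal," *Phys. Rev. A* 60, 2746 (1999).

[12] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.* 24, 1489 (2018).

[13] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Sec. 1.3 (Springer, 2006).

[14] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.* 80, 669 (2001).

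[15] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.* 1, 457 (1967).

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 175 (1999).

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.* 6, 587 (1996).

[18] P. Diaconis and M. Shahshahani, "On the eigenvalues of random matrices," *J. Appl. Probab.* 31A, 49 (1994).

[19] E. Campbell, "Random compiler for fast Hamiltonian simulation," *Phys. Rev. Lett.* 123, 070503 (2019).
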